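\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DL}{D^{(l)}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Th}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multiplicative Convexity of Lattice Theta Series and the Symmetry Point of $l$-modular Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for every lattice $\Lambda\subset\R^n$, the logarithm of the theta series $\Theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y|x|^2}$ is a strictly convex function of $\log y$. More strongly, the normalized covariance matrix of the centered discrete Gaussian on $\Lambda$ decreases strictly with $y$, and each of its eigenvalues falls from $1-\epsilon$ to $\epsilon$ while $y$ grows by a factor of at most $4/\epsilon$, whatever the lattice and the dimension. It follows that $y^{n/4}\Theta_\Lambda(y)$ has its unique minimum at $1/\sqrt l$ for every $l$-modular lattice. We determine all functions $\rho$ for which $\rho(\sqrt l\,y)^n/\Theta_\Lambda(y)$ is maximal at $1/\sqrt l$ for all $l$ and all $l$-modular lattices. For each $l$ we also give an explicit numerator, within a factor $8^{n/4}$ of the one proposed by Ernvall-Hyt\"onen and Sethuraman, with which the secrecy function of every $l$-modular lattice has its unique maximum at $1/\sqrt l$. This numerator is not a theta series, and we do not decide the original conjecture of Belfiore and Sol\'e.
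\end{abstract}

\section{Introduction} \label{secn_intro}

Let $\Lambda\subset\R^n$ be a lattice, always of rank $n$, and let $\Lambda^*$ be its dual. We consider its \textit{theta series} on the imaginary axis,
\[
\Theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y|x|^2},\qquad y>0,
\]
and write $\Th_3$ for $\Theta_\Z$. Following \cite{Queb}, we call $\Lambda$ \textit{$l$-modular} if $\Lambda\subset\Lambda^*$ and $\Lambda$ is isometric to $\sqrt l\,\Lambda^*$. The case $l=1$ is that of the unimodular lattices. For an $l$-modular lattice, Poisson summation shows that $y^{n/4}\Theta_\Lambda(y)$ is unchanged under $y\mapsto 1/(ly)$. The fixed point $1/\sqrt l$ of this map is called the \textit{symmetry point}.

In coset coding for the Gaussian wiretap channel, the theta series of the coarse lattice bounds the eavesdropper's probability of decoding correctly, with $y$ inversely proportional to her noise variance \cite{BO}, \cite{OSB}. This led to the \textit{secrecy function}, which for an $l$-modular lattice is
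\begin{equation}\label{old_sf}
\Xi(y)=\frac{\Th_3(\sqrt l\,y)^n}{\Theta_\Lambda(y)}.
\end{equation}
Lattices are compared in practice by the value of $\Xi$ at the symmetry point. Symmetry makes this a critical point, but does not say what kind. Belfiore and Sol\'e \cite{BS} conjectured that it is the global maximum when $l=1$. This has been checked for many lattices (see \cite{EH}, \cite{BLY}, and the discussion in \cite{Kom}). The conjecture was extended to all $l$ in \cite{OSB}, and the extension was disproved by Ernvall-Hyt\"onen and Sethuraman \cite{ES} with the lattice $\Z\oplus\sqrt2\Z\oplus2\Z$. Counterexamples for every $l>1$ followed in \cite{VE}. It was proposed in \cite{ES} that the fault lies with the numerator, and that one should use instead
\begin{equation}\label{ES_sf}
\Xi_l(y)=\frac{\Theta_{\DL}(y)^{n/2}}{\Theta_\Lambda(y)},\qquad \DL=\Z\oplus\sqrt l\,\Z .
\end{equation}
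The verifications in these papers start from an explicit formula for the theta series at hand. They leave open whether some general property of lattices makes the symmetry point an extremum.

We show in this paper that there is such a property, and that every lattice has it: \textit{$\log\Theta_\Lambda(y)$ is a strictly convex function of $\log y$.} (Convexity in $y$ is trivial. Convexity in $\log y$ fails for general sums of exponentials, and even for a single one.) We prove a stronger matrix statement. Let $X$ be the random vector that equals $x\in\Lambda$ with probability $e^{-\pi y|x|^2}/\Theta_\Lambda(y)$, and put
\begin{equation}\label{S_def}
S(y)=S_\Lambda(y)=2\pi y\,\E[XX^t].
\end{equation}
A continuous Gaussian would give the identity matrix here. Theorem \ref{thm_convex} says that $S'(y)$ is negative definite. Theorem \ref{thm_window} gives a rate of decrease that depends neither on the lattice nor on the dimension. As a by-product of its proof, the theta series determines the capacity of the mod-$\Lambda$ channel up to a shift of $3$ dB in the noise level (Proposition \ref{prop_leak}).

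We then return to the secrecy function. For every $l$-modular lattice, $y^{n/4}\Theta_\Lambda(y)$ has its unique minimum at the symmetry point (Theorem \ref{thm_sym}). This tells us exactly which functions can replace $\Th_3$ in Equation \ref{old_sf} if the conjecture is to hold for all $l$ (Corollary \ref{cor_iff}). When the numerator may depend on $l$, as in Equation \ref{ES_sf}, we give one that has the same symmetry and the same asymptotics at $0$ and $\infty$ as $\Theta_{\DL}^{n/2}$, and for which the conjecture is true for all $l$-modular lattices (Theorem \ref{thm_sf}). Our numerator is an elementary function and not a theta series. The results do not decide the conjecture for Equation \ref{old_sf} with $l=1$, or for Equation \ref{ES_sf}.

The closest earlier results that we know are the following. For $\Lambda=\Z$, and hence for rectangular lattices, the convexity is known from work of Montgomery \cite{Mont} and of Faulhuber and Steinerberger \cite{FS}. For general lattices, the particular inequality $\Theta_\Lambda(y/2)\Theta_\Lambda(2y)\ge\Theta_\Lambda(y)^2$ follows from the duplication formula; see for instance \cite[Appendix A.5]{Sha}. The correlation inequalities of Regev and Stephens-Davidowitz \cite{RS} imply that $S(y)/y$ is nonincreasing and that $S(k^2y)\preceq S(y)$ for positive integers $k$. We use their inequalities in Sections \ref{secn_channel} and \ref{secn_modular}, and their change of variables $(x,x')\mapsto(x+x',x-x')$ throughout. The reverse Minkowski theorems \cite{RS2}, \cite{LRR} bound $\Theta_\Lambda$ under a hypothesis on the determinants of sublattices, whereas Theorem \ref{thm_window} compares an arbitrary lattice with itself at two scales. Finally, Theorem \ref{thm_convex} is a reversed, discrete counterpart of the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, by which $\log\int_Ke^{-\pi y|x|^2}dx$ is \textit{concave} in $\log y$ for a symmetric convex body $K$. As in their work, parity enters through a Poincar\'e inequality.

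\section{Convexity of the Theta Series} \label{secn_convex}

In this section and the next, $\Lambda$ is an arbitrary lattice in $\R^n$, of volume $V$. For symmetric matrices, $A\preceq B$ (respectively $A\prec B$) means that $B-A$ is positive semidefinite (respectively definite). We write $x_u$ for $\ip{x}{u}$.

By Poisson summation,
\begin{equation}\label{p_def}
p_y(z):=Vy^{n/2}\sum_{x\in\Lambda}e^{-\pi y|z+x|^2}=\sum_{w\in\Lambda^*}e^{-\pi|w|^2/y}e^{2\pi i\ip{w}{z}} .
\end{equation}
Computing the Hessian at $z=0$ from each of the two series gives the well-known relation
\begin{equation}\label{duality}
I+\frac{1}{2\pi y}\nabla^2\log p_y(0)=S_\Lambda(y)=I-S_{\Lambda^*}(1/y).
\end{equation}
Hence $0\prec S(y)\prec I$. Clearly $S(y)\to0$ as $y\to\infty$, so by Equation \ref{duality}, $S(y)\to I$ as $y\to0$. Differentiating the definitions, we also find
\begin{eqnarray}
y\,\frac{d}{dy}\log\Theta_\Lambda(y)&=&-\tfrac12\tr S(y), \label{trace}\\
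u^tS'(y)u&=&2\pi\left(\E X_u^2-\pi y\Cov(|X|^2,X_u^2)\right). \label{S_deriv}
\end{eqnarray}

\begin{theorem}\label{thm_convex}
For every lattice $\Lambda$ and every $y>0$, the matrix $S'(y)$ is negative definite. That is,
\begin{equation}\label{main_ineq}
\pi y\Cov(|X|^2,X_u^2)>\E X_u^2\qquad\text{for all } u\ne0 .
\end{equation}
In particular, $s\mapsto\log\Theta_\Lambda(e^s)$ is strictly convex on $\R$.
\end{theorem}

The proof takes place on the torus $\R^n/\Lambda\times\R^n/\Lambda^*$, which is a principally polarized abelian variety. It is classical that all theta functions of order two on such a variety are even (see \cite{Mum} for background). An odd function with the same transformation law is therefore orthogonal to all of them, and satisfies an $L^2$ estimate of H\"ormander's type. We apply this estimate to a suitable non-holomorphic function. Everything we need can be checked directly, as follows.

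For an integer $k$, let $\HH_k$ be the space of locally Lipschitz functions $F:\R^n\times\R^n\to\C$ such that
\begin{equation}\label{law}
F(a+v,b+w)=e^{-2\pi ik\ip{v}{b}}F(a,b),\qquad v\in\Lambda,\ w\in\Lambda^* .
\end{equation}
We call $k$ the \textit{order} of $F$. Put $\|F\|^2=\int\!\!\int|F|^2\,db\,da$, where $da$ is Lebesgue measure on $\R^n/\Lambda$ and $db$ is the uniform probability measure on $\R^n/\Lambda^*$. On functions of order $k$ define
\[
D_j=\frac{\partial}{\partial a_j}+i\frac{\partial}{\partial b_j}-2\pi ka_j,\qquad
\Db_j=\frac{\partial}{\partial a_j}-i\frac{\partial}{\partial b_j}+2\pi ka_j,
\]
and $D_u=\sum_ju_jD_j$. These operators preserve Equation \ref{law}. Orders add under multiplication and change sign under complex conjugation. With this convention, both operators satisfy the Leibniz rule, and the conjugate of $D_jF$ is $\Db_j\overline F$. Write $\gamma(t)=e^{-2\pi|t|^2}$, and write $[x]$ for the class of $x$ in $\Lambda/2\Lambda$.

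\begin{lemma}\label{lem_gap}
Let $F\in\HH_2$.
\begin{enumerate}
\item The Fourier series of $F$ in $b$ has the form
\[
F(a,b)=\sum_{x\in\Lambda}g_{[x]}(a+x/2)\,e^{2\pi i\ip{x}{b}}
\]
for functions $g_c(t)$ on $\R^n$, $c\in\Lambda/2\Lambda$, which we call the components of $F$. We have $\|F\|^2=\sum_c\int_{\R^n}|g_c|^2$. The operators $D_j$ and $\Db_j$ act on components as $\partial_j-4\pi t_j$ and $\partial_j+4\pi t_j$.
\item If $F(-a,-b)=-F(a,b)$, then
\begin{equation}\label{gap}
\sum_{j=1}^n\|\Db_jF\|^2\ge8\pi\|F\|^2 .
\end{equation}
If equality holds, each component of $F$ is a linear form times $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app_gap}. \end{proof}

\begin{proof}[Proof of Theorem \ref{thm_convex}]
By Equations \ref{trace} and \ref{S_deriv}, it is enough to prove Inequality \ref{main_ineq}. Replacing $\Lambda$ by $\sqrt y\,\Lambda$, we may assume $y=1$. We may also assume $|u|=1$. Put
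\[
T_x(a,b)=e^{-\pi|x+a|^2+2\pi i\ip{x}{b}},\qquad \phi=\sum_{x\in\Lambda}T_x .
\]
The operators of order $1$ satisfy
\begin{equation}\label{T_derivs}
\begin{gathered}
\Db_jT_x=0,\qquad D_jT_x=-4\pi(x+a)_jT_x,\\
D_jD_uT_x=\left(16\pi^2(x+a)_j(x+a)_u-4\pi u_j\right)T_x .
\end{gathered}
\end{equation}
Thus $\phi$ and $D_u\phi$ lie in $\HH_1$, the first is even, the second is odd, and $\Db_j\phi=0$. The function $\phi$ is real analytic and $\phi(a,0)>0$, so its zero set has measure zero.

Our test function is
\[
F=\phi^2\,\overline{\left(\frac{D_u\phi}{\phi}\right)}=\frac{\phi^2}{\overline\phi}\;\overline{D_u\phi},
\]
with $F=0$ where $\phi=0$. The map $\zeta\mapsto\zeta^2/\overline\zeta$, extended by $0$ at the origin, is Lipschitz on $\C$. Hence $F$ is an odd element of $\HH_2$. Put
\[
H_j=\phi\,D_jD_u\phi-D_j\phi\,D_u\phi .
\]
Where $\phi\ne0$, the Leibniz rule gives
\begin{equation}\label{DF}
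\Db_jF=\phi^2\,\overline{B_j},\qquad B_j=D_j\left(\frac{D_u\phi}{\phi}\right)=\frac{H_j}{\phi^2}.
\end{equation}
The denominators disappear on taking absolute values. Almost everywhere,
\begin{equation}\label{moduli}
|F|=\tfrac12|D_u(\phi^2)|,\qquad |\Db_jF|=|H_j| .
\end{equation}

We now compute the norms of the two right-hand sides. We have
\[
T_xT_{x'}=e^{-\pi|x-x'|^2/2}\,\gamma\left(a+\frac{x+x'}{2}\right)e^{2\pi i\ip{x+x'}{b}},
\]
and by Equations \ref{T_derivs}, after symmetrizing in $x$ and $x'$,
\[
H_j=4\pi\sum_{x,x'\in\Lambda}\left(2\pi(x-x')_j(x-x')_u-u_j\right)T_xT_{x'} .
\]
The map $(x,x')\mapsto(x+x',x-x')$ is a bijection from $\Lambda^2$ onto the pairs of lattice vectors that are congruent modulo $2\Lambda$. So the components of $\phi^2$ are $\theta_c\gamma$, and those of the vector $(H_1,\dots,H_n)$ are $4\pi h_c\gamma$, where
\[
\theta_c=\sum_{v\in c}e^{-\pi|v|^2/2}\in\R,\qquad h_c=\sum_{v\in c}(2\pi v_u\,v-u)\,e^{-\pi|v|^2/2}\in\R^n .
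\]
The components of $D_u(\phi^2)$ are $-8\pi t_u\theta_c\gamma$. Writing $\kappa=\int\gamma^2$, we have $\int t_u^2\gamma^2=\kappa/(8\pi)$. Equations \ref{moduli} now give
\[
\|F\|^2=2\pi\kappa\sum_c\theta_c^2,\qquad \sum_j\|\Db_jF\|^2=16\pi^2\kappa\sum_c|h_c|^2 .
\]
Inequality \ref{gap} therefore reads
\begin{equation}\label{h_theta}
\sum_c|h_c|^2\ge\sum_c\theta_c^2 .
\end{equation}

Both sides are sums over congruent pairs $(v,v')$, and we write these once more as $(x+x',x-x')$. Since $(|v|^2+|v'|^2)/2=|x|^2+|x'|^2$, the right side is $\Theta_\Lambda(1)^2$. If $X'$ is an independent copy of $X$, the left side divided by $\Theta_\Lambda(1)^2$ is
\begin{multline*}
\E\left[4\pi^2(X_u^2-X_u'^2)(|X|^2-|X'|^2)-4\pi(X_u^2+X_u'^2)+1\right]\\
=8\pi^2\Cov(|X|^2,X_u^2)-8\pi\,\E X_u^2+1 .
\end{multline*}
Thus Inequality \ref{h_theta} is exactly $\pi\Cov(|X|^2,X_u^2)\ge\E X_u^2$.

Suppose that equality holds. By Lemma \ref{lem_gap}, $F$ is then smooth and $\Db_m\Db_jF=0$ for all $m$ and $j$. By Equation \ref{DF}, $D_mB_j=0$ wherever $\phi\neq0$. Also $\Db_mB_j=0$ there, because the components of $H_j$ and $\phi^2$ are multiples of $\gamma$. In order $0$ we have $D_m+\Db_m=2\,\partial/\partial a_m$, so $B_j(a,0)$ does not depend on $a$. Let $\psi(a)=\log\phi(a,0)$. Comparing Equations \ref{T_derivs} with the ordinary derivatives of $T_x(a,0)$, we find
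\[
\sum_ju_jB_j(a,0)=4\,\partial_u^2\psi(a)+4\pi .
\]
So $\partial_u^2\psi$ is constant, and it must be zero since $\psi$ is bounded. But $\psi$ differs from $\log p_1$ by a constant, so Equation \ref{duality} gives $u^tS(1)u=1$. This contradicts $S(1)\prec I$.
\end{proof}

\begin{remark}
By Jensen's inequality, $\prod_{i=1}^k\Theta_\Lambda(a_iy)>\Theta_\Lambda(y)^k$ whenever the $a_i>0$ have product $1$ and are not all equal. Thus scaling the summands of $\Lambda\oplus\dots\oplus\Lambda$ unequally, at fixed volume, increases the theta series at every $y$. The counterexamples in \cite{ES} and \cite{VE} are instances of this with $\Lambda=\Z$.
\end{remark}

\begin{remark}
It is essential that all directions are scaled alike. Let $P$ be the matrix that exchanges the two coordinates of $\R^2$, and let $\sigma=S_\Z(y)\in(0,1)$. The second derivative of $s\mapsto\log\Theta_{e^{sP/2}\Z^2}(y)$ at $s=0$ is $\sigma^2-\sigma$, which is negative.
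\end{remark}

\section{The Mod-$\Lambda$ Channel} \label{secn_channel}

We next show that $S(y)$ cannot pass slowly from $I$ to $0$. It is convenient to measure its progress by the matrix of odds
\[
R(y)=S(y)\,(I-S(y))^{-1}.
\]
Note that $A\mapsto A(I-A)^{-1}=(I-A)^{-1}-I$ preserves the order $\preceq$ on symmetric matrices $A\prec I$.

\begin{theorem}\label{thm_window}
For every lattice $\Lambda$, every $y>0$ and every $r\ge1$,
\[
R(ry)\preceq\min\left\{1,\frac{16}{r^2}\right\}R(y).
\]
In particular, let $0<\epsilon\le1/2$. If the $j$-th largest eigenvalue of $S(y)$ is at most $1-\epsilon$, then the $j$-th largest eigenvalue of $S(4y/\epsilon)$ is at most $\epsilon$.
\end{theorem}

We prove this by comparing $S$ with a second matrix. Integrals in this section are over $\R^n/\Lambda$ with its uniform probability measure. If $N$ is Gaussian noise of variance $1/(2\pi y)$ per dimension, then $p_y$ is the density of $N$ modulo $\Lambda$. Define
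\begin{equation}\label{M_def}
A_y(z)=I+\frac{1}{2\pi y}\nabla^2\log p_y(z),\qquad M(y)=\int A_y\,p_y .
\end{equation}
The matrix $M(y)$ is the normalized mean square error in estimating $N$ from $N$ modulo $\Lambda$. Integration by parts expresses it through the Fisher information of $p_y$:
\begin{equation}\label{fisher}
2\pi y\;u^t(I-M(y))u=\int\frac{(\partial_up_y)^2}{p_y}.
\end{equation}
No Fourier coefficient of $p_y$ vanishes, so $M(y)\prec I$.

We need two results of Regev and Stephens-Davidowitz \cite[Theorem 2.1 and Proposition 4.3]{RS}. Fix $y$ and put $f_\Lambda(z)=p_y(z)/p_y(0)$. Then for all $z,h\in\R^n$ and every lattice $\Lambda'\supset\Lambda$,
\[
f_\Lambda(z)^2f_\Lambda(h)^2\le f_\Lambda(z+h)f_\Lambda(z-h),\qquad f_\Lambda(h)\le f_{\Lambda'}(h).
\]
Taking logarithms, expanding to second order in $h$, and using Equation \ref{duality}, we obtain
\begin{equation}\label{RS_facts}
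S_\Lambda(y)\preceq A_y(z),\qquad S_\Lambda(y)\preceq S_{\Lambda'}(y).
\end{equation}

\begin{lemma}\label{lem_sandwich}
For all $y>0$ we have $M(4y)\preceq S(y)\preceq M(y)$.
\end{lemma}
\begin{proof}
The upper bound for $S(y)$ follows by averaging the first of Inequalities \ref{RS_facts} over $z$. For the lower bound, square the first series in Equation \ref{p_def} and use
\[
2|z+x|^2+2|z+x+v|^2=4|z+x+v/2|^2+|v|^2 .
\]
Summing over $x$ and then over $v$ gives
\begin{equation}\label{square}
p_{2y}(z)^2=p_y(0)\;\E\,p_{4y}(z+X/2),
\end{equation}
where $X$ is the discrete Gaussian with parameter $y$. So the density $q=p_{2y}^2/p_y(0)$ is an average of translates of $p_{4y}$. By the Cauchy--Schwarz inequality and Equation \ref{fisher},
\[
\int\frac{(\partial_uq)^2}{q}\le\int\frac{(\partial_up_{4y})^2}{p_{4y}}=8\pi y\;u^t(I-M(4y))u .
\]
On the other hand, by Parseval's identity and Equation \ref{duality},
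\[
\int\frac{(\partial_uq)^2}{q}=\frac{4}{p_y(0)}\int(\partial_up_{2y})^2
=\frac{16\pi^2}{\Theta_{\Lambda^*}(1/y)}\sum_{w\in\Lambda^*}w_u^2\,e^{-\pi|w|^2/y}=8\pi y\;u^t(I-S(y))u .
\]
Hence $M(4y)\preceq S(y)$.
\end{proof}

\begin{lemma}\label{lem_M}
For all $y>0$ we have $yM'(y)\preceq-2M(y)(I-M(y))$.
\end{lemma}
\begin{proof}
The estimation error is an odd function of the noise, so its Hermite expansion has no terms of degree $0$ or $2$. The details are in Appendix \ref{app_M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_window}]
For $r\le4$ the inequality follows from Theorem \ref{thm_convex}. Put $Q=M(I-M)^{-1}$. By Lemma \ref{lem_M},
\[
yQ'=(I-M)^{-1}\,yM'\,(I-M)^{-1}\preceq-2Q,
\]
so $y^2Q(y)$ is nonincreasing. For $r\ge4$, Lemma \ref{lem_sandwich} now gives
\[
R(ry)\preceq Q(ry)\preceq\frac{16}{r^2}\,Q(4y)\preceq\frac{16}{r^2}\,R(y).
\]
For the last assertion, take $r=4/\epsilon$. By the min-max principle, the $j$-th eigenvalue of $R(ry)$ is at most $\epsilon^2\cdot(1-\epsilon)/\epsilon<\epsilon$, and $S(ry)\preceq R(ry)$.
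\end{proof}

Equation \ref{square} has a further consequence for wiretap coding. The capacity of the mod-$\Lambda$ channel, in nats, is $\LL(y)=\int p_y\log p_y$ (see \cite{FTC}). It is the most that an eavesdropper can learn from a noisy observation modulo $\Lambda$. It is known that a small \textit{flatness factor} $p_y(0)-1=Vy^{n/2}\Theta_\Lambda(y)-1$ forces this leakage to be small \cite{LLBS}. The second inequality below is a converse.

\begin{proposition}\label{prop_leak}
For every lattice $\Lambda$ and every $y>0$,
\[
\LL(2y)\le\log\left(Vy^{n/2}\Theta_\Lambda(y)\right)\le-2\log\int\sqrt{p_{4y}}\le\LL(4y).
\]
\end{proposition}
\begin{proof}
The first and last inequalities are Jensen's inequality, since $\int p_{2y}^2=p_y(0)$. For the middle one, take square roots in Equation \ref{square} and use the concavity of the square root:
\[
1=\int p_{2y}\ge\sqrt{p_y(0)}\int\sqrt{p_{4y}}. \qedhere
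\]
\end{proof}

\begin{remark}
Let $\delta$ be the total variation distance between $p_{4y}$ and the uniform density. Then $\int\sqrt{p_{4y}}\ge\int\min(p_{4y},1)=1-\delta$, so
\[
\max_z|p_y(z)-1|=p_y(0)-1\le(1-\delta)^{-2}-1 .
\]
This compares mixing in $L^1$ and in $L^\infty$ on flat tori, uniformly in the dimension. Such a comparison is the subject of a question of Saloff-Coste discussed in \cite{DR}, where it is obtained up to polylogarithmic factors from the reverse Minkowski inequality. For the Gaussian measure of the Voronoi cell, two-sided bounds in the spirit of Lemma \ref{lem_sandwich} were given in \cite{CDLP}.
\end{remark}

\section{$l$-modular Lattices} \label{secn_modular}

We now apply these results to the secrecy function. The first statement does not need integrality.

\begin{theorem}\label{thm_sym}
Let $\Lambda\subset\R^n$ be an $l$-modular lattice or, more generally, any lattice that has the same theta series as $\sqrt l\,\Lambda^*$ for some real $l>0$. Then $y^{n/4}\Theta_\Lambda(y)$ is strictly decreasing on $(0,1/\sqrt l\,]$ and strictly increasing on $[1/\sqrt l,\infty)$.
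\end{theorem}
\begin{proof}
Equation \ref{p_def} at $z=0$ and the hypothesis give $Vy^{n/2}\Theta_\Lambda(y)=\Theta_\Lambda(1/(ly))$. Putting $y=1/\sqrt l$ shows that $V=l^{n/4}$. Hence $y^{n/4}\Theta_\Lambda(y)$ is invariant under $y\mapsto1/(ly)$. By Theorem \ref{thm_convex}, its logarithm is a strictly convex function of $\log y$, and we have just seen that this function is symmetric about $\log(1/\sqrt l)$.
\end{proof}

The numerator in Equation \ref{old_sf} is built from a single function, $\Th_3$, scaled to match the volume of $\Lambda$. We can now say which functions could have been used in its place.

\begin{corollary}\label{cor_iff}
Let $\rho$ be a positive function on $(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item For all $l$ and $n$ and every $l$-modular lattice $\Lambda\subset\R^n$, the function $\rho(\sqrt l\,y)^n/\Theta_\Lambda(y)$ has a global maximum at $y=1/\sqrt l$.
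\item The function $t^{1/4}\rho(t)$ has a global maximum at $t=1$.
\end{enumerate}
When these hold, the maximum in 1) is attained only at $1/\sqrt l$.
\end{corollary}
\begin{proof}
Put $t=\sqrt l\,y$. The function in 1) is a constant multiple of $(t^{1/4}\rho(t))^n/(y^{n/4}\Theta_\Lambda(y))$. So 2) implies 1), with uniqueness, by Theorem \ref{thm_sym}. Conversely, apply 1) to $\DL$. Since
\begin{equation}\label{theta_DL}
\Theta_{\DL}(t/\sqrt l)=l^{1/4}\,t^{-1/2}\,\Th_3(\sqrt l/t)\,\Th_3(t\sqrt l),
\end{equation}
we obtain
\[
\frac{t^{1/2}\rho(t)^2}{\Th_3(\sqrt l/t)\,\Th_3(t\sqrt l)}\le\frac{\rho(1)^2}{\Th_3(\sqrt l)^2}.
\]
Fix $t$ and let $l\to\infty$. Both denominators tend to $1$, and 2) follows.
\end{proof}

For $\rho=\Th_3$, the function in 2) has its \textit{minimum} at $t=1$, by Theorem \ref{thm_sym} applied to $\Z$. In fact 2) forces $\rho(t)\to0$ as $t\to\infty$. So if the secrecy function is to tend to $1$ at infinity, as those of Equations \ref{old_sf} and \ref{ES_sf} do, its numerator has to depend on $l$ through more than a scaling. Theorem \ref{thm_window} supplies such a numerator. Define
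\[
\rho_l(y)=
\begin{cases}
\left(16\,l+\dfrac{1}{ly^2}\right)^{1/4}, & 0<y\le\dfrac1{4l},\\[3mm]
\left(\dfrac8y\right)^{1/4}, & \dfrac1{4l}\le y\le4,\\[3mm]
\left(1+\dfrac{16}{y^2}\right)^{1/4}, & y\ge4 .
\end{cases}
\]

\begin{theorem}\label{thm_sf}
For every $l\ge1$ and every $l$-modular lattice $\Lambda\subset\R^n$, the function
\[
\widehat\Xi_l(y)=\frac{\rho_l(y)^n}{\Theta_\Lambda(y)}
\]
is invariant under $y\mapsto1/(ly)$ and tends to $1$ as $y\to0$ and as $y\to\infty$. It is strictly increasing on $(0,1/\sqrt l\,]$ and strictly decreasing on $[1/\sqrt l,\infty)$. Moreover, for all $y>0$,
\begin{equation}\label{compare}
\Theta_{\DL}(y)^{1/2}<\rho_l(y)<8^{1/4}\,\Theta_{\DL}(y)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
On the three intervals, $y\rho_l(y)^4$ equals $16ly+1/(ly)$, $8$, and $y+16/y$. It is therefore invariant under $y\mapsto1/(ly)$, and so is $\widehat\Xi_l$. The limit at infinity is clear, and the limit at $0$ follows by symmetry. For the monotonicity we need only consider $y\ge1/\sqrt l$.

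On $[1/\sqrt l,4]$ we have $\widehat\Xi_l(y)=8^{n/4}/(y^{n/4}\Theta_\Lambda(y))$, which is strictly decreasing by Theorem \ref{thm_sym}.

Now let $y>4$. Since $\Lambda\subset\Lambda^*$, Inequalities \ref{RS_facts} and Equation \ref{duality} give $S_\Lambda(1)\preceq S_{\Lambda^*}(1)=I-S_\Lambda(1)$. Thus $R(1)\preceq I$. By Theorem \ref{thm_window}, $R(y)\preceq(16/y^2)I$, that is,
\[
S(y)\preceq\frac{16}{y^2+16}\,I .
\]
By Equation \ref{trace},
\[
y\,\frac{d}{dy}\log\widehat\Xi_l(y)=\frac12\left(\tr S(y)-\frac{16n}{y^2+16}\right)\le0 .
\]
The function $\widehat\Xi_l$ is real analytic on $(4,\infty)$. It is not constant there, since $\Theta_\Lambda-1$ decays exponentially and $\rho_l^n-1$ does not. So it is strictly decreasing.

Finally, apply what we have proved to the two-dimensional lattice $\DL$. The ratio $\rho_l^2/\Theta_{\DL}$ exceeds $1$ everywhere and is largest at $1/\sqrt l$. By Equation \ref{theta_DL}, its value there is $\sqrt8/\Th_3(\sqrt l)^2<\sqrt8$. This proves Inequalities \ref{compare}.
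\end{proof}

\begin{remark}
The maximum of $\widehat\Xi_l$ is $(8\sqrt l)^{n/4}/\Theta_\Lambda(1/\sqrt l)$. For given $l$ and $n$, it therefore ranks lattices exactly as the values $\Xi(1/\sqrt l)$ and $\Xi_l(1/\sqrt l)$ do. Inequalities \ref{compare} also show that $\Xi_l(y)<8^{n/4}\,\Xi_l(1/\sqrt l)$ for every $l$-modular lattice and every $y$. We do not claim that the constants $8$ and $16$ are optimal.
\end{remark}

\appendices

\section{Proof of Lemma \ref{lem_gap}} \label{app_gap}

\begin{proof}
For $x\in\Lambda$ let $f_x(a)=\int F(a,b)e^{-2\pi i\ip{x}{b}}\,db$. This is a locally Lipschitz function on $\R^n$. Equation \ref{law} with $k=2$ gives $f_x(a+v)=f_{x+2v}(a)$ for $v\in\Lambda$. Hence $f_x(t-x/2)$ depends only on $t$ and the class $[x]$, and we call it $g_{[x]}(t)$. As $x$ runs over a class $c$ and $a$ runs over a fundamental domain of $\Lambda$, the point $a+x/2$ covers $\R^n$ exactly once. Parseval's identity in $b$ therefore gives $\|F\|^2=\sum_c\int|g_c|^2$.

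The partial derivatives of a locally Lipschitz function exist almost everywhere, are locally bounded, and agree with its weak derivatives. So the $x$-th Fourier coefficients of $D_jF$ and $\Db_jF$ are
\[
(\partial_j-2\pi x_j-4\pi a_j)f_x\qquad\text{and}\qquad(\partial_j+2\pi x_j+4\pi a_j)f_x .
\]
With $t=a+x/2$, this is the action stated in 1). The formula for the norm applies to $D_jF$ and $\Db_jF$ as well, since it uses only Equation \ref{law} and local square integrability.

Now suppose that $F$ is odd. Then $f_{-x}(-a)=-f_x(a)$, so $g_{[-x]}(-t)=-g_{[x]}(t)$. But $[-x]=[x]$, so \textit{every component of $F$ is odd}. Write $g_c=G_c\gamma$. Then $G_c$ is odd and $(\partial_j+4\pi t_j)g_c=(\partial_jG_c)\gamma$. Up to a constant, $\gamma^2$ is the Gaussian density of variance $1/(8\pi)$ per dimension. With respect to it, $G_c$ and $\nabla G_c$ are square integrable and $G_c$ has mean zero. The Gaussian Poincar\'e inequality states that
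\[
\int|\nabla G_c|^2\gamma^2\ge8\pi\int|G_c|^2\gamma^2,
\]
with equality only if $G_c$ is a linear form. Summing over $c$ proves 2).
\end{proof}

\section{Proof of Lemma \ref{lem_M}} \label{app_M}

\begin{proof}
Fix a unit vector $u$. Write $\tau=1/(2\pi y)$, $p=p_y$, $A=A_y$ and $M=M(y)$. We first derive the standard formula for the derivative of Fisher information. By Equation \ref{p_def}, both $p$ and $\partial_up$ satisfy the heat equation $\partial_\tau=\frac12\Delta$. Their ratio $\eta=\partial_u\log p$ therefore satisfies
\[
\left(\partial_\tau-\tfrac12\Delta\right)(\eta^2p)=-|\nabla\eta|^2p .
\]
We integrate this over the torus. By Equations \ref{M_def} and \ref{fisher}, $\nabla\eta=(A-I)u/\tau$ and $\tau\int\eta^2p=u^t(I-M)u$. Since $y\,d/dy=-\tau\,d/d\tau$, we obtain
\begin{equation}\label{M_deriv}
y\,u^tM'u=u^t(I-M)u-\int|(A-I)u|^2p=u^tMu-\int|Au|^2p .
\end{equation}

Next let $Z$ be a standard Gaussian vector in $\R^n$, so that $\sqrt\tau Z$ has density $p$ modulo $\Lambda$. Consider
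\[
f(z)=z_u+\sqrt\tau\,\eta(\sqrt\tau z).
\]
Since $p$ is even, $f$ is odd. Its gradient is $A(\sqrt\tau z)u$, which is bounded. Hence
\[
\E\nabla f(Z)=Mu,\qquad \E|\nabla f(Z)|^2=\int|Au|^2p .
\]
Put $J=u^t(I-M)u$. Then $\tau\int\eta^2p=J$ and $\tau\int(\partial_u\eta)\,p=-J$. Gaussian integration by parts in the cross term gives
\[
\E f(Z)^2=1+2\tau\int(\partial_u\eta)\,p+\tau\int\eta^2p=1-J=u^tMu .
\]

Let $w_k$ be the squared norm of the part of degree $k$ in the Hermite expansion of $f$. Then $\E f^2=\sum w_k$, $\E|\nabla f|^2=\sum kw_k$, and $w_1=|\E\nabla f|^2$. Since $f$ is odd, $w_0=w_2=0$, and so $\sum kw_k\ge3\sum w_k-2w_1$. In other words,
\[
\int|Au|^2p\ge3\,u^tMu-2\,u^tM^2u .
\]
Substituting this in Equation \ref{M_deriv} gives $y\,u^tM'u\le-2\,u^t(M-M^2)u$.
\end{proof}

\end{document}
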